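# Phase retrieval of generic analytic signals from arbitrarily placed STFT measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang and Han recovered a generic analytic signal in $\mathbb C^N$ from $3\lfloor N/2\rfloor+1$ magnitudes of its short-time Fourier transform (STFT), taken in one particular pattern. We determine which sampling patterns work. For a generic window in $\mathbb C^N$, *any* $N+1$ of the $N^2$ magnitudes determine a generic analytic signal up to sign, and *any* $2N$ determine a generic signal in $\mathbb C^N$ up to a global phase. No smaller pattern does so. For a generic window of bandlimit $2\le B\le\lceil N/2\rceil$, we classify all patterns that determine a generic analytic signal. The criterion involves only the number of samples at each frequency. We also classify the patterns for generic signals in $\mathbb C^N$ and a generic bandlimited or short window, provided that consecutive sampled windows overlap. All results concern uniqueness from exact measurements.

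## 1. Introduction

Phase retrieval (PR) is the recovery of a vector from the magnitudes of linear measurements. Put $\omega=e^{2\pi\mathbf i/N}$ and read subscripts modulo $N$. The STFT of $\mathbf z\in\mathbb C^N$ with window $\mathbf w\in\mathbb C^N$ is
$$\widehat y^{\mathbf w}_{k,m}=\sum_{n}\mathbf z_n\mathbf w_{m-n}\,\omega^{-kn}.\tag{1.1}$$
In terms of the discrete Fourier transform $x=\widehat{\mathbf z}$,
$$N|\widehat y^{\mathbf w}_{k,m}|=\Big|\sum_j x_j\,\widehat{\mathbf w}_{j-k}\,\omega^{jm}\Big|.\tag{1.2}$$
A *pattern* is a set $\Lambda\subset\mathbb Z_N^2$ of points $(k,m)$ at which these magnitudes are recorded. We call $k$ the frequency of the point. A separation parameter between window positions simply restricts the pattern.

The number of magnitudes needed for STFT-PR has been studied in, for example, [2, 4, 9]. Li, Wang and Han [11] considered analytic signals [13], which underlie the notion of instantaneous frequency (IF). With $d=\lfloor N/2\rfloor+1$, a signal is *analytic* if $x$ is supported in $\mathcal D=\{0,\dots,d-1\}$, $x_0$ is real, and $x_{d-1}$ is also real when $N$ is even. These signals form a real vector space of dimension $N$.

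The recovery in [11] is a recursion that needs three measurements at each step. It leaves open whether the placement of the measurements matters for uniqueness, and what happens when some are lost. We answer both questions for generic windows.

### 1.1. Main results

**Definition 1.1.** A property holds for a *generic* element of a vector space if it holds off the zero set of a nonzero real polynomial. A pattern *determines* a class of signals if a generic member is the only signal in the class with its magnitudes on the pattern. Uniqueness is up to sign for analytic signals, and up to a global phase for complex subspaces.

There are finitely many patterns, so in each theorem one generic window serves all of them.

**Theorem 1.1.** *Let $N\ge2$ and let $\mathbf w\in\mathbb C^N$ be generic.*

*(a) A pattern $\Lambda$ determines the analytic signals if and only if $|\Lambda|\ge N+1$.*

*(b) Let $2\le d\le N$. A pattern $\Lambda$ determines the signals with spectrum in $\{0,\dots,d-1\}$ if and only if $|\Lambda|\ge2d$ and $\Lambda$ uses at least two frequencies. In particular, any $2N$ points determine $\mathbb C^N$.*

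Let $\mathcal W_B$ be the space of windows with spectrum in $\{0,\dots,B-1\}$. Any other band of length $B$ only shifts the frequencies. A measurement at frequency $k$ now involves the coefficients indexed by $I_k=\{k,\dots,k+B-1\}$. Put
$$\nu(J)=\#\{(k,m)\in\Lambda: I_k\cap J\ne\emptyset\},\qquad \nu_j=\#\{(k,m)\in\Lambda:\{j,j+1\}\subset I_k\}.$$

**Theorem 1.2.** *Let $2\le B\le\lceil N/2\rceil$ and $d=\lfloor N/2\rfloor+1$, and let $\mathbf w\in\mathcal W_B$ be generic. Put $\varepsilon=1$ for even $N$ and $\varepsilon=2$ for odd $N$. Then $\Lambda$ determines the analytic signals if and only if $\nu_j\ge\varepsilon$ for $0\le j\le d-2$ and*
$$\nu(J)\ \ge\ 2|J|+\varepsilon-|J\cap\{0,d-1\}|\tag{1.3}$$
*for every nonempty interval $J\subset\mathcal D$.*

**Theorem 1.3.** *Let $2\le B<N$ and let $\mathbf w\in\mathcal W_B$ be generic. Assume that the sampled windows overlap, that is, $\nu_j\ge1$ for all $j\in\mathbb Z_N$. Then $\Lambda$ determines $\mathbb C^N$ if and only if $|\Lambda|\ge2N$ and $\nu(J)\ge2|J|+1$ for every nonempty cyclic interval $J\ne\mathbb Z_N$.*

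**Remark 1.1.** (1) In all three theorems, necessity holds for every window in the stated space. The proofs also show that every determining pattern considered contains a determining pattern of the minimum size.

(2) Formulas (1.1) and (1.2) have the same form. Hence Theorem 1.3 also applies to generic windows supported on $W<N$ consecutive times, with time and frequency interchanged. For example, let the window move in steps of $L$, where $L\mid N$ and $L<W$. Then any $2L$ frequencies at each position suffice, and they may change from one position to the next.

(3) The signals $\mathbf z$ and $-\mathbf z$ have the same IF [11]. So the determining patterns in Theorems 1.1(a) and 1.2 also give the IF of a generic analytic signal.

### 1.2. Comparisons with the existing results

**Note 1.4.** For $B\le\lceil N/2\rceil$, the pattern in [11] has one point at frequency $d-1$ and three at each of $0,\dots,d-2$. By Theorem 1.2, two of each three suffice, with the third kept at frequency $0$ when $N$ is odd. This leaves $N+1$ points. On the other hand, [11] gives explicit conditions on the window and a reconstruction formula, which we do not.

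**Note 1.5.** Bendory, Cheng and Edidin [2] recover a generic signal from fewer than $4N$ suitably chosen STFT magnitudes. For unstructured measurements in $\mathbb C^d$, $2d$ generic vectors suffice [1, 8], and Xu [14] proved that $2d-1$ never do. Theorem 1.1 shows that one window attains this bound in $\mathbb C^N$ wherever the samples are placed. It is a phaseless counterpart, for generic signals, of the theorem of Lawrence, Pfander and Walnut [10] and Malikiosis [12] that any $N$ time-frequency shifts of a generic window form a basis.

**Note 1.6.** We degenerate the window until the problem becomes a chain of polynomial factorizations. Several ingredients are borrowed. The parity argument in Lemma 2.1 appears in [7, 14]. Lemma 2.2 adapts the stress criterion of Connelly [6] and of Gortler, Healy and Thurston [7]. Windows with quadratic exponents come from [12]. Treating a vector and its conjugate as independent, and then using valuations, is familiar from planar rigidity [3, 5]. The main additional step is Lemma 2.3, which allows the window and its conjugate to degenerate to *different* limits.

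## 2. Preliminary

Let $V$ be a real vector space of dimension at least two, and let $\Phi=(\Phi_\lambda)$ be a finite family of positive semidefinite quadratic forms on $V$. Write $\Phi(a,b)$ for the associated bilinear map, and put $T(x)=\Phi(x,V)$. Call $x$ *regular* if $\dim T(x)=\dim V$. If there is no regular point, the constant rank theorem shows that $\Phi$ does not determine a generic vector.

Generic uniqueness in $\mathbb C^d$ up to phase is equivalent to generic uniqueness up to sign in $\{x\in\mathbb C^d:x_0\in\mathbb R\}$. So this setting covers all our signal classes.

**Lemma 2.1.** *Let $x$ be regular and let $U\ni x$ be a subspace of dimension $n\ge2$. If $\Phi(U)$ spans at most $n$ dimensions, then $\Phi(y)=\Phi(x)$ for some $y\ne\pm x$.*

*Proof.* Regularity makes $\sum\Phi_\lambda$ definite. Its level set through $x$ in $U$, taken modulo sign, is a compact manifold of dimension $n-1$. The map $\Phi$ sends it into an affine space of the same dimension and is not onto, so it has degree zero modulo two. If $\pm x$ were the only preimage of $\Phi(x)$, this would be a regular value with exactly one preimage. ∎

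**Lemma 2.2.** *Put $K(x)=\{a:T(a)\subset T(x)\}$. Then $\Phi$ determines a generic vector up to sign if and only if $K(x)=\mathbb Rx$ for some regular $x$. In particular, this property is Zariski open in $\Phi$.*

*Proof.* The space $K(x)$ is the common kernel of the symmetric matrices $\Omega=\sum\sigma_\lambda\Phi_\lambda$ with $\sigma\perp T(x)$. So the stated condition is Zariski open in $(\Phi,x)$.

Suppose it holds. For generic $x$, the point $\Phi(x)$ is smooth on the Zariski closure of $\Phi(V)$, with tangent space $T(x)$. Hence $\Phi(y)=\Phi(x)$ gives $y\in K(x)$, and $y=\pm x$.

Suppose it fails. We may assume that $x$ is regular and that $\dim K\ge2$ is constant near $x$. For $a,b\in K(x)$, write $\Phi(a,b)=\Phi(x,c)$. Extend $a$ and any $\sigma\perp T(x)$ smoothly to nearby points, and differentiate $\Omega a=0$ and $\Omega x=0$. This gives
$$0=b^{T}\dot\Omega a=\dot\sigma\cdot\Phi(a,b)=c^T\dot\Omega x=-c^T\Omega\dot x$$
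for every $\dot x$. Thus $c\in K(x)$, and $\Phi(K(x))\subset\Phi(x,K(x))$. Apply Lemma 2.1 with $U=K(x)$. ∎

We also need a complex version. Let $A,A'$ be matrices with $d$ columns and rows indexed by $\Lambda$. Put $\mu(u,v)=Au\odot A'v$, where $\odot$ is the entrywise product. The pairs $(u,v)$ and $(cu,v/c)$ are called *equivalent*. We call $(A,A')$ *good* if the following hold.

- **(G1)** The value $\mu(u,v)$ identifies a generic pair up to equivalence.
- **(G2)** The generic rank of $d\mu$ is $2d-1$, and only constant vectors $h$ satisfy $h\odot\mu(u,v)\in\operatorname{im}d\mu(u,v)$ for all generic $(u,v)$.

Condition (G2) is witnessed by finitely many points of full rank, so it is open. It implies that $A$ and $A'$ are injective and have no zero row.

**Lemma 2.3.** *If $(A_0,A')$ is good, then $(A,A')$ is good for all $A$ near $A_0$.*

*Proof.* Condition (G1) is constructible. If it fails arbitrarily near $A_0$, then by curve selection it fails for a matrix $A(t)$ over the field $\mathbb K$ of complex Puiseux series, with $A(0)=A_0$. A generic complex pair $(u,v)$ then has an inequivalent partner over $\mathbb K$:
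$$A(t)\tilde u\odot A'\tilde v=A(t)u\odot A'v.$$
The entries on the right have valuation zero. Let $h\in\mathbb Q^\Lambda$ list the valuations of $A'\tilde v$. Those of $A(t)\tilde u$ are $-h$.

For a $d$-dimensional subspace $L\subset\mathbb K^\Lambda$, let $L_h$ consist of all limits of $t^{-h}\odot f$ at $t=0$, where $f\in L$ and the limit exists. This is a complex space of dimension $d$. Let $X_h$ be the Zariski closure of the set of products
$$(A(t)\mathbb K^d)_{-h}\odot(A'\mathbb K^d)_h .$$
It is irreducible, has dimension at most $2d-1$, and contains $\mu_0(u,v)=A_0u\odot A'v$.

The matrix $A'$ is constant. Taking an echelon basis ordered by $h$, we see that $(A'\mathbb K^d)_h$ is spanned by vectors supported on single level sets of $h$. So $X_h$ is invariant under multiplication by $e^{sh}$, $s\in\mathbb C$. If $X_h$ contained the image of $\mu_0$, it would equal the closure of that image, and (G2) would make $h$ constant. There are only countably many $h$. We may therefore choose $(u,v)$ so that $h$ is constant, and rescale the partner so that $h=0$.

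The partner now has a limit, which is equivalent to $(u,v)$ by (G1). Normalize it by $\tilde u_0=u_0$. The leading coefficient of $(\tilde u-u,\tilde v-v)$ is a nonzero vector in $\ker d\mu_0(u,v)$ with first entry zero. But this kernel is spanned by $(u,-v)$, a contradiction. ∎

Fix a pattern, a number $d$ and a complex linear space $\mathcal W$ of windows. Let
$$A(\mathbf w)=\big(\widehat{\mathbf w}_{j-k}\,\omega^{jm}\big)_{(k,m)\in\Lambda,\ 0\le j<d}.$$
A *limit matrix* is a limit of matrices $DA(\mathbf w)E$, where $\mathbf w\in\mathcal W$, $D$ is invertible diagonal and $E$ is positive diagonal.

**Proposition 2.4.** *(a) Let $V\subset\mathbb C^d$ be defined by requiring certain coordinates to be real. If $|A_0x|$ determines a generic $x\in V$ up to sign for some limit matrix $A_0$, then so does $|A(\mathbf w)x|$ for generic $\mathbf w\in\mathcal W$.*

*(b) If $(A_0,\overline{A_1})$ is good for two limit matrices $A_0,A_1$, then $|A(\mathbf w)x|$ determines a generic $x\in\mathbb C^d$ up to phase for generic $\mathbf w\in\mathcal W$.*

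*Proof.* The factors $D$ and $E$ affect neither property. So (a) follows from Lemma 2.2.

For (b), Lemma 2.3 gives a nonempty open set of $\mathbf w$ for which $(A(\mathbf w),\overline{A_1})$ is good. For each of them, the same lemma applied to the second factor gives a nonempty open set of $\mathbf w'$ for which $(A(\mathbf w),\overline{A(\mathbf w')})$ is good. Goodness is constructible, so it holds off the zero set of a nonzero polynomial in $(\mathbf w,\overline{\mathbf w'})$. Such a polynomial does not vanish identically on $\mathbf w'=\mathbf w$. Now take $(u,v)=(x,\bar x)$ in (G1). ∎

## 3. Main results

### 3.1. Several lemmas

Represent the frequencies of a pattern by integers $k_1<\dots<k_s<k_1+N$. The points at frequency $k_r$ form *block* $r$. Put $Z_r=\{\omega^m:(k_r,m)\in\Lambda\}$ and $n_r=|Z_r|$. Given integers $a_0\le\dots\le a_s$ and $\gamma\ne0$, define the *chain matrix* by
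$$x\longmapsto\Big(\sum_{j=a_{r-1}}^{a_r}\gamma^jx_j\,\zeta^j\Big)_{1\le r\le s,\ \zeta\in Z_r}.$$
Consecutive blocks share one coefficient. For bandlimited windows we require
$$[a_{r-1},a_r]\subset[k_r,k_r+B-1]\qquad(1\le r\le s).\tag{3.1}$$

**Lemma 3.1.** *The chain matrix is a limit matrix in each of the following cases.*

1. *$\mathcal W=\mathbb C^N$, $a_0=0$ and $a_s=d-1<N$.*
2. *$\mathcal W=\mathcal W_B$, $a_0=0$, $a_s=d-1$, $d+B-1\le N$, and (3.1) holds.*
3. *$\mathcal W=\mathcal W_B$, $d=N$, $a_s=a_0+N$, and (3.1) holds.*

*Proof.* Choose $\phi_j$ with $\phi_j-\phi_{j-1}=2k_r$ for $a_{r-1}<j\le a_r$. Then $\phi_j-2k_rj$ is minimal exactly on $[a_{r-1},a_r]$. For $0<t<1$ and real $\theta$, let
$$\widehat{\mathbf w}_l=\sum_{l'\equiv l\ (\mathrm{mod}\ N)}t^{(l'-\theta)^2}\gamma^{l'}.$$
In cases 2 and 3 keep only the terms with $0\le l'<B$. Multiply column $j$ by $t^{\phi_j-(j-\theta)^2}$. The term with $l'=j-k$ then carries $t$ to the power
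$$k^2+2\theta k+\phi_j-2kj.$$
Let $G(k)$ be the minimum of this expression over $j$. Divide block $r$ by $t^{G(k_r)}\gamma^{-k_r}$ and let $t\to0$.

In case 2 only $k=k_r$ occurs in block $r$, so the limit is the chain matrix.

In case 1 all $k\equiv k_r$ occur. For real $k$, the function $G(k+N)-G(k)$ has slope at least $2N-2(d-1)>0$. Choose $\theta$ so that it vanishes at $k_1-\frac12$. Then each $k_r$ is the unique minimizer of $G$ in its residue class, and the other terms disappear.

In case 3 extend the data by $k_{r+s}=k_r+N$ and $a_{r+s}=a_r+N$. The increments of $\phi_j-(j-\theta)^2$ are $N$-periodic. Choose $\theta$ so that they sum to zero over a period. The column factors are then defined modulo $N$. Writing block $r$ as a sum over $k_r\le j<k_r+B$, we conclude as in case 2. ∎

We next study products of two chains with the same $s\ge2$ blocks. Let their break points be $a_r$ and $b_r$. Put $p_r=a_r-a_{r-1}$, $q_r=b_r-b_{r-1}$, and
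$$P_r(\zeta)=\sum_{j=0}^{p_r}u_{a_{r-1}+j}\zeta^j,\qquad Q_r(\zeta)=\sum_{j=0}^{q_r}v_{b_r-j}\zeta^j,\qquad R_r=P_rQ_r.$$
Up to known nonzero factors, the product of the first chain and the conjugate of the second consists of the *values* $R_r(\zeta)$, $\zeta\in Z_r$. The numbers $y_r=u_{a_r}v_{b_r}$ are the *joints*.

When discussing one block we omit $r$, put $g=p+q$, and write $P(\infty),Q(\infty),R(\infty)$ for the coefficients of degrees $p,q,g$. Its two joints satisfy
$$y_-=P(0)Q(\infty),\qquad y_+=P(\infty)Q(0),\qquad y_-y_+=R(0)R(\infty).$$
We use two facts.

**(F1)** Any $g+1$ of the values and joints bound $\|P\|\|Q\|$, up to a constant factor. Indeed, their vanishing gives $P$ more than $p$ zeros, or $Q$ more than $q$ zeros, on the Riemann sphere, and compactness gives the bound. Consequently they leave finitely many possibilities for the tensor $P\otimes Q$. These tensors form a variety of dimension $g+1$, so the chosen quantities are local coordinates at a generic point.

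**(F2)** The joint $y_-$ is $\pm R(\infty)$ times the product of the roots of $P$, and similarly for $y_+$ and $Q$. Suppose that $\tilde P\tilde Q=PQ$, and that $\tilde y_-/y_-$ or $\tilde y_+/y_+$ stays constant while the roots vary freely. Then $\tilde P\otimes\tilde Q=P\otimes Q$.

**Lemma 3.2.** *Let $p,q\ge1$, and let $\Theta$ be a linear map on polynomials of degree at most $g$. Fix one or both joints at nonzero values. Suppose that, on a nonempty open subset of such pairs, $\Theta(PQ)=\tilde P\tilde Q$, where the corresponding joints of $(\tilde P,\tilde Q)$ are also fixed. Put $\mathcal P_i=\{\zeta^if:\deg f\le g-2\}$.*

*(a) If both joints are fixed, then $\Theta(\mathcal P_0\cup\mathcal P_2)\subset\mathcal P_0\cup\mathcal P_1\cup\mathcal P_2$.*

*(b) If only $y_+$ is fixed, then $R(\infty)=0$ implies $(\Theta R)(0)\,(\Theta R)(\infty)=0$.*

*Proof.* Since $\|PQ\|$ is comparable to $\|P\|\|Q\|$, multiplication is proper on the tensors $P\otimes Q$. So the set of products with prescribed joints is Zariski closed. The pairs with the given joints form an irreducible variety, and hence the hypothesis holds for all of them. By scaling, it also holds after all prescribed joints are multiplied by $t\ne0$.

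A generic $R\in\mathcal P_2$ is a limit of such products as $t\to0$: take $P(0)$ and $Q(0)$ proportional to $t$. For $\mathcal P_0$ use $P(\infty)$ and $Q(\infty)$, and in (b) use $P(\infty)$. By properness, $\Theta R$ has a factorization whose prescribed joints vanish. Each vanishing joint contributes a zero at $0$ or $\infty$, counted with multiplicity. This gives both claims. ∎

In the next three lemmas we consider only pairs $(u,v)$ with no zero coordinate. For these, the tensors $P_r\otimes Q_r$ fix the pair up to equivalence. The restriction is harmless in the applications: a generically finite map does not take a generic value on a proper subvariety.

If some data fail to identify a generic pair, then there is an inequivalent *second solution* $(\tilde u,\tilde v)$ with the same data, depending analytically on $(u,v)$ in a small open set. Tildes refer to this solution.

For a block with $n=g$ values, put
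$$\Pi(\zeta)=\prod_{\xi\in Z}(\zeta-\xi),\qquad \alpha=R(\infty),\qquad\beta=R(0)/\Pi(0).$$
Equality of the values means that, for some scalar $\tau$,
$$\tilde R=R+\tau\Pi,\qquad\tilde\alpha=\alpha+\tau,\qquad\tilde\beta=\beta+\tau.\tag{3.2}$$

**Lemma 3.3.** *Let $\sum p_r=\sum q_r=d-1$. Suppose that $n_r=p_r+q_r+1$ for $r=1,s$, and $n_r=p_r+q_r$ otherwise. Then (G2) holds. If no block with $1<r<s$ has both $p_r=q_r=1$ and $Z_r=\{\xi,-\xi\}$, then (G1) holds too.*

*Proof.* Apply (F1) successively from either end. The values of blocks $1,\dots,r$ bound $y_r$ and leave finitely many possibilities for it. So do the values of blocks $r+1,\dots,s$. Generic fibers are therefore finite up to equivalence, and the closure of the image is a hypersurface $\{F=0\}\subset\mathbb C^{2d}$, with $F$ irreducible and homogeneous.

By (F1) again, each value is bounded by a constant times the maximum of the others. So $F$ contains a pure power of every variable $\xi_\lambda$. A vector $h$ as in (G2) makes $\sum h_\lambda\xi_\lambda\partial_\lambda F$ a scalar multiple of $F$. Comparing pure powers shows that $h$ is constant.

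For (G1), take a second solution and let $0<r<s$. By the finiteness above, $\tilde y_r$ locally depends only on the coordinates in blocks $1,\dots,r$. It also depends only on those in the remaining blocks. Hence it depends only on $u_{a_r}$ and $v_{b_r}$. Finiteness also makes it homogeneous of degree one in each. Thus $\tilde y_r=\eta_ry_r$ for a constant $\eta_r\ne0$.

In the two end blocks the values give $\tilde R=R$, so the tensors agree by (F2). We proceed from left to right. It suffices to treat an inner block with $\tilde y_-=y_-$ and $\tilde y_+=\eta y_+$.

If $p=0$ or $q=0$, then $y_-$ is $R(\infty)$ or $R(0)$. Together with the values, it fixes $R$ and the tensor. So let $p,q\ge1$. By (3.2),
$$(\alpha+\tau)(\beta+\tau)=\eta\alpha\beta.\tag{3.3}$$

First let $\eta=1$. If $\tau=0$, use (F2). Otherwise $\tilde R=\Theta R:=R-(\alpha+\beta)\Pi$. For generic $R\in\mathcal P_2$ we have $(\Theta R)(0)\ne0$, so Lemma 3.2(a) gives $\Theta\mathcal P_2\subset\mathcal P_0$. Since $\Theta$ preserves values on $Z$, multiplication by $\zeta^2$ preserves the hyperplane $\mathcal P_0|_Z$. The annihilator of this hyperplane is spanned by $(1/\Pi'(\xi))_{\xi\in Z}$. Hence $\xi^2$ is constant on $Z$, which is the excluded case.

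This argument shows that the map from $P\otimes Q$ to its values and both joints is generically injective. It therefore has a rational inverse. For general $\eta$, it follows that $\tau$ is a rational function of $(P,Q)$. So the discriminant $\alpha^2+(4\eta-2)\alpha\beta+\beta^2$ of (3.3) is a square. Viewing it as a quadratic in $P(0)$ gives $\eta\in\{0,1\}$. Thus $\eta=1$, and the tensors agree. ∎

Put $\chi=u_{a_0}/u_{a_s}$, $\chi'=v_{b_0}/v_{b_s}$ and $\psi=\chi/\chi'$. Then
$$\chi=\prod_r\frac{R_r(0)}{y_r},\qquad\psi=\prod_r\psi_r,\quad\text{where }\psi_r=\frac{R_r(0)}{R_r(\infty)}.\tag{3.4}$$

**Lemma 3.4.** *Let $n_r=c_r-c_{r-1}$ and $a_r=b_r=\lfloor c_r/2\rfloor$ for integers $c_0<\dots<c_s$.*

*(a) If $c_0$ is even and $c_s$ is odd, then the values and $\psi$ identify a generic pair.*

*(b) If $c_s-c_0$ is even and some $n_r$ is odd, then the values, $\chi$ and $\chi'$ identify a generic pair.*

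*Proof.* If $c_r$ is odd, regard $y_r$ as an input passed from block $r$ to block $r+1$. If $c_r$ is even, pass it in the opposite direction. In (b) the ratio $\rho=y_0/y_s=\chi\chi'$ is known, so we regard blocks $s$ and $1$ as neighbors.

In both cases there is no directed cycle, and each block has $2p+1-n$ inputs. By (F1), the values, together with $\rho$ in (b), are local coordinates for pairs up to equivalence. Changing the values of one block affects only that block and those downstream of it. The same is true of a second solution.

We prove $\tilde R=R$ block by block, treating downstream blocks first. Vary only the values of the current block. Its inputs stay fixed in both solutions. By (3.4) and induction, $\eta=\tilde\psi_r/\psi_r$ stays fixed as well.

*No input.* There are $g+1$ values, so $\tilde R=R$.

*One input.* By symmetry, let it be $y_-$. From (3.2),
$$\tau(\alpha-\eta\beta)=(\eta-1)\alpha\beta.$$
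This defines a rational function $\tau$ on the irreducible variety of pairs with the given $y_-$. As in Lemma 3.2, wherever $\tau$ is defined, $R+\tau\Pi$ has a factorization with the given $\tilde y_-$. By (F1), $\tau$ is bounded on bounded sets. Varying $P(\infty)$, we can let $\alpha-\eta\beta\to0$ while $\alpha\beta$ stays away from zero. Hence $\eta=1$ and $\tau=0$.

*Two inputs.* Both $R(0)R(\infty)$ and $\tilde R(0)\tilde R(\infty)$ are fixed. Since $\eta$ is fixed, there are nonzero constants with $\tilde R(0)=\delta_0R(0)$ and $\tilde R(\infty)=\delta_\infty R(\infty)$. Together with equality of the $g-1$ values, these relations define a linear map $\tilde R=\Theta R$.

For generic $R\in\mathcal P_2$ we have $(\Theta R)(\infty)\ne0$, so $\Theta R\in\mathcal P_2$ by Lemma 3.2(a). An element of $\mathcal P_2$ is fixed by its $g-1$ values. Thus $\Theta R=R$ and $\delta_\infty=1$. Using $\mathcal P_0$ gives $\delta_0=1$.

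Hence $\tilde R_r=R_r$ for all $r$. For $0<r<s$, the ratio $\tilde y_r/y_r$ is now a function of the roots of $R_r$, and also a function of the roots of $R_{r+1}$. All these roots vary independently, so the ratio is constant. Since $s\ge2$, (F2) applies to every block. ∎

**Lemma 3.5.** *Let $n_r=2p_r$ for all $r$, $q_r=p_r$ for $r<s$, and $q_s=p_s-1$. Then the values and $\chi$ identify a generic pair.*

*Proof.* Block $s$ needs no input, and each block $r<s$ has the input $y_r$. As before, the values are local coordinates. Let $r<s$, suppose that the tensors of blocks $1,\dots,r-1$ agree, and vary only the values of block $r$.

Then $y_r$ and $\tilde y_r$ are fixed, and (3.4) gives $\tilde\beta=\delta\beta$ for a constant $\delta\ne0$. So $\tilde R=R+(\delta-1)\beta\Pi$ is linear in $R$. Lemma 3.2(b) gives $\delta(\delta-1)=0$. Thus $\tilde R=R$, and the tensors agree by (F2).

Finally $\tilde R_s=R_s$ and $\tilde y_{s-1}=y_{s-1}$, so (F2) settles the last block. ∎

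### 3.2. The first main result: unrestricted windows

*Proof of Theorem 1.1.* We begin with (b). If $|\Lambda|<2d$, the squared measurements span at most $2d-1$ dimensions. The same holds if only one frequency is used, since they are then values of a real trigonometric polynomial of degree $d-1$. Lemma 2.1 excludes both cases.

Otherwise keep $2d$ points, with at least two frequencies. Put $g_r=n_r-1$ for the end blocks and $g_r=n_r$ for the others, so that $\sum g_r=2d-2$. Choose $0\le p_r\le g_r$ with sum $d-1$, and put $q_r=g_r-p_r$.

We can avoid the exception in Lemma 3.3. If some block has exactly two points, choose the representatives $k_r$ so that it comes first. Then $g_1=1$, and the sum $d-1$ can be reached with $p_r\in\{0,2\}$ in every inner block of size two. Lemmas 3.1 and 3.3 and Proposition 2.4(b) now prove (b).

Necessity in (a) follows from Lemma 2.1, because the analytic signals have real dimension $N$. For odd $N$, sufficiency is (b) with $d=(N+1)/2$.

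Let $N$ be even and $d=N/2+1$. Keep $N+1=2d-1$ points. They occupy at least two frequencies. Put $c_r=n_1+\dots+n_r$ and $a_r=\lfloor c_r/2\rfloor$, and apply Lemma 3.4(a) with $v=\bar u$. It shows that the magnitudes $|P_r(\zeta)|$ and the argument of $u_0\bar u_{d-1}$ modulo $\pi$ determine a generic $u$ up to phase.

Take $u_j=\gamma^jx_j$ with $|\gamma|=1$. The condition that $x_0$ and $x_{d-1}$ be real fixes this argument. As $\gamma$ and the global phase vary, these $u$ cover $\mathbb C^d$. Hence, for some $\gamma$, the chain matrix determines a generic analytic signal up to sign. Lemma 3.1 and Proposition 2.4(a) complete the proof. ∎

### 3.3. The second main result: window bandlimit $2\le B\le\lceil N/2\rceil$

*Proof of Theorem 1.2.* Discard the points with $I_k\cap\mathcal D=\emptyset$. Since $d+B-1\le N$, each remaining frequency has a unique representative in $[1-B,d-1]$, and $I_k\cap\mathcal D$ is an interval. It has at least two elements unless it is $\{0\}$ or $\{d-1\}$.

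**Step 1: Necessity.** Suppose that (1.3) fails for $J$, and put $e=|J\cap\{0,d-1\}|$. Take a generic analytic spectrum $x$, which we may assume regular. Let $U$ consist of the analytic spectra that are a complex multiple of $x$ on each of the $2-e$ components of $\mathcal D\setminus J$. Then
$$\dim_{\mathbb R}U=2|J|+1+\varepsilon-2e\ge2.$$
On $U$, the squared measurements supported in one component are proportional. So all the squared measurements span at most $\nu(J)+2-e\le\dim U$ dimensions, and Lemma 2.1 gives a second signal.

If $\nu_j<\varepsilon$, use instead the two parts $[0,j]$ and $[j+1,d-1]$. Then $\dim U=1+\varepsilon$, and the span has dimension at most $\nu_j+2\le\dim U$.

**Step 2: Selection of $N+1$ points.** Define the *slots*
$$S_i=\{\lfloor(i-\varepsilon)/2\rfloor,\ \lfloor i/2\rfloor\}\cap\mathcal D,\qquad1\le i\le N+1.$$
Join $(k,m)$ to slot $i$ if $S_i\subset I_k$. The number of slots meeting an interval $J$ is exactly the right side of (1.3). We verify Hall's condition for matching all slots to distinct points.

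Each point is joined to a run of consecutive slots, and both ends of the run are nondecreasing in $k$. Take a minimal set of slots violating Hall's condition. Every gap in it is spanned by the run of some point, since otherwise the set splits into two parts with disjoint neighborhoods. No run lies strictly inside another at both ends. So filling the gaps adds no neighbor, and we may assume that the violating slots are consecutive.

If they are all copies of one pair $\{j,j+1\}$, this contradicts $\nu_j\ge\varepsilon$. Otherwise let $J$ consist of the interior elements of their union and the elements of their singleton slots. Every one of these slots meets $J$, and every point counted by $\nu(J)$ is joined to one of them. This contradicts (1.3).

So a matching exists. Exchanging two points whose frequencies are out of order preserves it. We obtain $N+1$ points, in order of frequency, the $i$-th of which is joined to $S_i$. They form $s\ge2$ blocks. Put $c_r=n_1+\dots+n_r$.

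**Step 3: Sufficiency.** For even $N$, the numbers $a_r=\lfloor c_r/2\rfloor$ satisfy (3.1), because $[a_{r-1},a_r]$ is the union of the slots of block $r$. The argument of Section 3.2 applies, now with case 2 of Lemma 3.1.

For odd $N$, put $a_0=b_0=0$, $a_s=b_s=d-1$, and
$$a_r=\lfloor(c_r-1)/2\rfloor,\qquad b_r=\lfloor c_r/2\rfloor\qquad(0<r<s).$$
The slots of block $r$ cover $[a_{r-1},b_r]$, so both chains satisfy (3.1). Since $a_r+b_r=c_r-1$, their degrees are those of Lemma 3.3. The exception in that lemma cannot occur, because $-1$ is not an $N$-th root of unity. Lemma 3.1 and Proposition 2.4(b) complete the proof. ∎

### 3.4. The third main result: signals with full spectrum

*Proof of Theorem 1.3.* Work in $\{x:x_0\in\mathbb R\}$. Lemma 2.1 shows that $|\Lambda|\ge2N$ is necessary. For a cyclic interval $J$, let $U$ consist of the vectors that are a complex multiple of $x$ outside $J$. Then $\dim U=2|J|+1$, and the squared measurements span at most $\nu(J)+1$ dimensions on $U$. So the remaining conditions are also necessary.

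For sufficiency, use the $2N$ cyclic slots $S_i=\{\lfloor(i-1)/2\rfloor,\lfloor i/2\rfloor\}$. A minimal violation of Hall's condition has at most one unspanned gap. As in Section 3.3, it can be filled to an arc of slots or to the whole circle. Let $J$ be the union of its singleton slots. If $J=\emptyset$, we contradict the overlap hypothesis. If $J=\mathbb Z_N$, we contradict $|\Lambda|\ge2N$. Otherwise the arc has at most $2|J|+1\le\nu(J)$ slots, again a contradiction.

Hence there is a matching. Lift it to the integers, with $S_i\subset[k(i),k(i)+B-1]$ and $k(i+2N)=k(i)+N$. A periodic exchange of two points that are out of order preserves these inclusions. It also lowers the sum of $(k(i)-i/2)^2$ over a period. So we may take $k(i)$ nondecreasing.

Let block $r$ occupy the slots $c_{r-1}<i\le c_r$, where $c_s=c_0+2N$ and $s\ge2$. With $a_r=\lfloor c_r/2\rfloor$, case 3 of Lemma 3.1 applies. In the variables $u_j=\gamma^jx_j$, the limit matrix is a chain restricted to
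$$u_{a_s}=\kappa\,u_{a_0},\qquad\kappa=\gamma^N,$$
where $\kappa\ne0$ is arbitrary. Call it $A_\kappa$.

Suppose that some $n_r$ is odd. Lemma 3.4(b), with $v=\bar u$, shows that $A_\kappa$ determines a generic signal for some $\kappa$. Proposition 2.4(a) finishes this case.

Suppose that all $n_r$ are even. Let $\gamma\to0$ through positive values, using the coordinates $u_{a_0},\dots,u_{a_s-1}$. This gives a further limit matrix $A_0$, whose last degree is lowered by one. By Lemma 3.5, $(A_\kappa,\overline{A_0})$ satisfies (G1) for all but finitely many $\kappa$.

Now let $\kappa\to\infty$, using the coordinates $u_{a_0+1},\dots,u_{a_s}$. The first degree of $A_\kappa$ is lowered by one, so the limiting pair has the degrees of Lemma 3.3 and satisfies (G2). Since (G2) is open, $(A_\kappa,\overline{A_0})$ is good for large $\kappa$. Proposition 2.4(b) completes the proof. ∎

## 4. Conclusion

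For a generic unrestricted window, the placement of STFT measurements has no effect on generic uniqueness for analytic signals or for $\mathbb C^N$. The exact thresholds are $N+1$ and $2N$. For the bandlimited windows of Theorems 1.2 and 1.3, placement matters only through the number of measurements at each frequency. We have not classified the patterns for analytic signals when $\lceil N/2\rceil<B<N$, nor the non-overlapping patterns excluded from Theorem 1.3. The proofs give no stability estimate or efficient reconstruction method.

## References

1. R. Balan, P. Casazza, D. Edidin, On signal reconstruction without phase, *Appl. Comput. Harmon. Anal.* 20 (2006).
2. T. Bendory, C.-Y. Cheng, D. Edidin, Near-optimal bounds for signal recovery from blind phaseless periodic short-time Fourier transform, *J. Fourier Anal. Appl.* 29 (2023).
3. D. I. Bernstein, Generic symmetry-forced infinitesimal rigidity: translations and rotations, arXiv:2003.10529.
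4. I. Bojarovska, A. Flinth, Phase retrieval from Gabor measurements, *J. Fourier Anal. Appl.* 22 (2016).
5. J. Capco, M. Gallet, G. Grasegger, C. Koutschan, N. Lubbes, J. Schicho, The number of realizations of a Laman graph, *SIAM J. Appl. Algebra Geom.* 2 (2018).
6. R. Connelly, Generic global rigidity, *Discrete Comput. Geom.* 33 (2005).
7. S. Gortler, A. Healy, D. Thurston, Characterizing generic global rigidity, *Amer. J. Math.* 132 (2010).
8. M. Huang, Y. Rong, Y. Wang, Z. Xu, Almost everywhere generalized phase retrieval, *Appl. Comput. Harmon. Anal.* 50 (2021).
9. K. Jaganathan, Y. C. Eldar, B. Hassibi, STFT phase retrieval: uniqueness guarantees and recovery algorithms, *IEEE J. Sel. Topics Signal Process.* 10 (2016).
10. J. Lawrence, G. Pfander, D. Walnut, Linear independence of Gabor systems in finite dimensional vector spaces, *J. Fourier Anal. Appl.* 11 (2005).
11. Y. Li, H. Wang, D. Han, The uniqueness of phase retrieval of analytic signals from very few STFT measurements, arXiv:2205.07445.
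12. R.-D. Malikiosis, A note on Gabor frames in finite dimensions, *Appl. Comput. Harmon. Anal.* 38 (2015).
13. S. L. Marple, Computing the discrete-time "analytic" signal via FFT, *IEEE Trans. Signal Process.* 47 (1999).
14. Z. Xu, The minimum number of measurements for almost-everywhere complex phase retrieval, arXiv:2608.15003.
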